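# Exact entropy cones for the triangle and ring causal structures in generalised probabilistic theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropies of the observed variables in a causal structure obey linear inequalities, which may depend on the physics of the unobserved causes. For the triangle with classical causes, infinitely many have been derived from non-Shannon inequalities. We ask whether there is a theory in which these all fail, so that the loosest known outer approximation becomes exact. We show that there is. In a causal, locally tomographic theory with finite-dimensional systems, the entropy cone of the triangle is cut out by the Shannon inequalities and the monogamy relation $I(X:Y)+I(X:Z)\le H(X)$. These therefore generate all theory-independent linear inequalities, and a single family of distributions violates every other classical one. We obtain the analogous exact description for rings of every length. We also prove that if one source of the triangle is classical and the others are arbitrary, the cone is exactly that obtained from four random variables subject to two independence relations. This hybrid cone is not polyhedral.

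## 1 Introduction

To reject a causal explanation of some data, one needs a constraint that the explanation imposes and the data violate. Since Bell [1] it has been understood that such constraints depend both on the pattern of causes and on the physical theory governing the unobserved ones. A violation refutes the pattern itself only if the constraint holds in every theory. It is therefore useful to know which constraints do.

Linear inequalities between entropies [2] are convenient constraints, because they apply to alphabets of any size. Their standard test case is the triangle, in which each pair of the observed variables $X,Y,Z$ has an independent common cause. Fritz [3] showed that classical causes imply the monogamy relation
$$I(X:Y)+I(X:Z)\le H(X) \tag{1}$$
and its permutations. Chaves, Luft and Gross [4] computed all consequences of the Shannon inequalities and found two further classes. Weilenmann and Colbeck [5] obtained infinitely many more from non-Shannon inequalities. They also introduced hybrid triangles, with some classical and some quantum causes, and showed that non-Shannon inequalities remain relevant there. The loosest outer approximation they discuss is the one for three quantum causes [5, 6], which consists of (1) and the Shannon inequalities.

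Henson, Lal and Pusey [7] proved that (1) holds in every generalised probabilistic theory. Later entropic methods for such theories [8, 9] also give outer approximations. These are tight for the instrumental [9] and line-like [10] structures, where classical strategies already reach every extremal ray. To our knowledge the entropy cone of the triangle has not been determined in any theory. The attempts in [5] to violate its classical inequalities failed even with PR boxes.

Here we ask whether the loosest approximation is exact for some theory. After fixing notation in Section 2, we show in Section 3.1 that it is. Its one extremal ray outside the inner approximation of [5] is reached in an explicit theory. In Section 3.2 we determine the theory-independent cone of every ring. It is polyhedral, is described by $O(n^2)$ inequalities for $n$ parties, and is always larger than the classical cone.

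In Section 4 we require one source of the triangle to be classical. We show that the two independence relations used in [5] to apply non-Shannon inequalities then account for all linear entropic constraints. We conclude in Section 5, and give the longer proofs in the appendices.

## 2 Entropy cones and causal structures in generalised probabilistic theories

### 2.1 Causal structures and their entropy cones

Random variables have finite alphabets and logarithms are to base 2. The *entropy vector* $\mathbf H(P)$ lists the entropies of all non-empty subsets of the variables. For three variables the order is $X,Y,Z,XY,XZ,YZ,XYZ$. The *Shannon inequalities* state that conditional entropies and conditional mutual informations are non-negative. The *interaction information* is $I(X:Y:Z)=I(X:Y)-I(X:Y|Z)$.

The *ring* $C_n$, $n\ge3$, has parties with outcomes $X_1,\dots,X_n$ and an independent source between parties $i$ and $i+1$, with indices modulo $n$. In the triangle $C_3$ the outcomes are $X,Y,Z$, and the sources opposite them are $A,B,C$ respectively.

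By a *theory* we mean a causal operational-probabilistic theory [7, 11]. Each source prepares a bipartite state and each party measures the two systems it receives. Our upper bounds use only the following properties.

* **(T1)** A closed circuit made from copies of the sources and measurements yields a probability distribution, and disconnected parts of it are independent.
* **(T2)** Ignoring the outcome of a measurement is the same as discarding each of its inputs.

Superscripts C and Q denote classical and quantum sources, and G allows sources from any theory. The *entropy cone* $\mathcal K(\cdot)$ is the smallest closed convex cone containing the entropy vectors of all achievable distributions. Equivalently, it is the set cut out by all valid homogeneous linear inequalities. The conic hull is part of our definition: we do not assume that the closure of the achievable set is itself convex.

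We need one family of non-Shannon inequalities, whose first member is due to Zhang and Yeung [12].

**Proposition 1** (Matúš [13]). *For any four random variables and every integer $s\ge1$,*
$$\begin{aligned}&s\,[I(X_1:X_2|X_3)+I(X_1:X_2|X_4)+I(X_3:X_4)-I(X_1:X_2)]\\&\quad+I(X_1:X_3|X_2)+\tfrac{s(s+1)}2[I(X_2:X_3|X_1)+I(X_1:X_2|X_3)]\ge0 .\end{aligned}$$

### 2.2 Constructing a theory

We specify a theory by generators, in the spirit of [14, 15]. Each *type* of system has a finite-dimensional real vector space $V$ and a *unit effect* $u\in V^*$. Composite systems have the tensor products of these. We are also given *generating states* and *generating effects*, which are vectors and covectors of single or composite systems.

**Lemma 2.** *Suppose that*

*(a) for each type, the single-system generating states span $V$, and $u$ is in the interior of the cone spanned by the single-system generating effects;*

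*(b) every connected full contraction of generating states with generating effects, along matching types, is non-negative.*

*Then there is a locally tomographic theory in which each generating state with $u(\omega)=1$ can be prepared, and each finite family of generating effects with sum $u$ is a measurement.*

*Proof.* For two composite systems, take the closed convex cone spanned by the linear maps between them that can be built from generators, identities and swaps. A test is a finite family $\{M_x\}$ in this cone with $\sum_x u\circ M_x=u$. Tests are closed under sequential and parallel composition, coarse-graining, mixing and conditioning on outcomes. The numbers assigned to a closed circuit sum to one, and they are non-negative by (b). The only deterministic effect is $u$, so the theory is causal.

By (a), each single-system generating effect is proportional to an outcome of a binary measurement. By (a) and (b), each non-zero single-system generating state can be normalised. Product states and product effects therefore span their spaces, which gives local tomography. ∎

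Conditions (a) and (b) are preserved under unions of sets of generators that use disjoint types. We write T for the single theory generated by all the sets constructed in Appendices A and C. Finite-dimensional quantum theory may be adjoined to it in the same way.

## 3 Entropy cones that need no non-Shannon inequalities

Rewiring copies of the devices of a triangle into longer rings constrains only its one- and two-party marginals, as observed in [16, 17]. The next lemma turns this limitation of a proof method into a construction.

**Lemma 3.** *Let $P$ be achievable in $C_n^{\rm C}$, and let the distribution $P'$ have the same marginal as $P$ on every set of $n-1$ parties. Then $P'$ is a limit of distributions on the same alphabets that are achievable in $C_n^{\rm T}$. In particular, $\mathbf H(P')\in\mathcal K(C_n^{\rm T})$.*

The proof is in Appendix A. It splits $P'-P$ into many small terms, each carried around the ring by an additional coordinate of the systems. Their sum is $P'-P$ on the ring itself, but is too small to cause negative probabilities in any other circuit.

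### 3.1 The triangle

**Example 1.** Let the sources $A,B,C$ be uniform $N$-bit strings, and let each party output its two strings in an order chosen by a private fair coin. Call this classical distribution $P$.

Now take independent uniform $N$-bit strings $W,R_X,R_Y,R_Z$. Let $X$ consist of $W$ and $R_X$ in a random order, and define $Y$ and $Z$ likewise, with independent orders. Call this distribution $P'$.

In both distributions, any two parties hold one string in common and one independent string each, in random positions. The two-party marginals therefore agree. (This is Whitney's observation that the triangle and the claw have the same line graph [18].) Conditioned on the three coins, $P'$ has entropy vector $Nv$, where
$$v=(2,2,2,3,3,3,4).$$
Each component of $\mathbf H(P')$ is thus within 3 of that of $Nv$. Dividing by $N$ and using Lemma 3 gives $v\in\mathcal K(C_3^{\rm T})$.

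The random ordering costs at most three bits, but it is essential. Without it the parties could all output $W$, contradicting (1).

**Proposition 4.** *The cones $\mathcal K(C_3^{\rm G})$ and $\mathcal K(C_3^{\rm T})$ both equal the set of vectors satisfying the Shannon inequalities and the three permutations of (1).*

*Proof.* These inequalities hold in every theory [7]; see also the proof of Proposition 5. For the converse, consider seven classical distributions: a private uniform bit at one party, a uniform bit shared by one pair, and three uniform bits of even parity. The last arises when each source sends a bit and each party adds its inputs. By Lemma 3 with $P'=P$, their entropy vectors lie in $\mathcal K(C_3^{\rm T})$.

Let $h$ satisfy the inequalities and put $t=I(X:Y:Z)$. Comparing components gives the following decompositions, in which the coefficients for the other parties follow by symmetry.

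If $t\le0$, then $h$ is the sum of the private bits with coefficients $H(X|YZ)$, the shared bits with coefficients $I(X:Y)$, and the parity vector with coefficient $-t$.

If $t>0$, then $h$ is the sum of the private bits with coefficients $H(X)-I(X:Y)-I(X:Z)$, the shared bits with coefficients $I(X:Y|Z)$, and $tv$.

All these coefficients are non-negative. ∎

The seven classical vectors span the inner approximation of [5]. Consequently, **every linear inequality of the classical triangle that does not follow from (1) and the Shannon inequalities is violated by $v$**, and hence by Example 1 for large $N$. This includes both additional classes of [4] and all the new triangle inequalities of [5].

### 3.2 Rings of arbitrary length

Let $\Omega=\{1,\dots,n\}$, and write $h(S)$ for the entropy of the parties in $S$. By (T1) and (T2), the maximal runs of consecutive parties in any $S\subsetneq\Omega$ are mutually independent. Thus $h(S)$ is the sum of their entropies. We call these the *independence equalities*.

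An *arc* is a set $L$ of consecutive parties with $2\le|L|\le n-1$. If its endpoints are $i$ and $j$, let
$$w_L=I(X_i:X_j|X_{L\setminus\{i,j\}}).$$
These quantities also describe line-like structures [10]. By the chain rule within each run, the independence equalities give
$$h(S)=\sum_{i\in S}h(i)-\sum_{L\subseteq S}w_L\qquad(S\ne\Omega). \tag{2}$$
Define $m_i$ and $t$ by
$$m_i=h(i)-\sum_{L\ni i}w_L,\qquad h(\Omega)=\sum_i h(i)-\sum_Lw_L+t. \tag{3}$$
The numbers $w_L,m_i,t$ determine $h$. For $n=3$, $t$ is the interaction information and $m_i\ge0$ is (1).

**Proposition 5.** *For every $n\ge3$, the cones $\mathcal K(C_n^{\rm G})$ and $\mathcal K(C_n^{\rm T})$ both equal the set of vectors that satisfy the independence equalities and*
$$w_L\ge0,\qquad m_i+t\ge0,\qquad \sum_{L\ni i,j}w_L\ge t,\qquad m_i\ge0 \tag{4}$$
*for all arcs $L$ and all distinct parties $i,j$.*

*Proof of necessity.* The first three families are Shannon inequalities, because (2) and (3) give
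$$H(X_i|X_{\Omega\setminus\{i\}})=m_i+t,\qquad I(X_i:X_j|X_{\Omega\setminus\{i,j\}})=\sum_{L\ni i,j}w_L-t .$$

For the fourth, unroll the ring into a line of $2n-3$ parties centred at a copy of party $i$. Use a fresh copy of the appropriate source at each position, and discard the two outermost systems. By (T1) and (T2), each interval of at most $n-1$ parties has the same distribution as in the ring.

On the line, (2) holds for all subsets, with intervals in place of arcs. The entropy of the central outcome given all the others is therefore $h(i)-\sum_Lw_L$, summed over all intervals of length at least two that contain the centre. Those of length at most $n-1$ correspond bijectively to the arcs containing $i$, and the others have $w_L\ge0$. Hence $m_i$ is at least this conditional entropy, which is non-negative. ∎

Achievability is proved in Appendix B. The shared strings of Example 1 become linear checks along arcs, and the random ordering becomes a private random change of basis.

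**Example 2.** Set $w_L=1$ for the arcs $\{1,2\}$, $\{2,\dots,n\}$ and $\{3,\dots,n,1\}$, and $w_L=0$ otherwise. Take $m_i=0$ and $t=1$. Every pair of parties lies in one of these arcs, so (4) holds. Merging parties $3,\dots,n$ gives a triangle vector with interaction information 1 in which all three conditional mutual informations vanish. This violates the classical inequality (6) below. Hence $\mathcal K(C_n^{\rm C})\subsetneq\mathcal K(C_n^{\rm G})$ for all $n\ge3$, whereas for lines the two cones coincide [10].

## 4 Non-Shannon inequalities in the hybrid triangle

In the hybrid structure $C_3^{\rm CGG}$, the source $A$ is a random variable on which the measurements of $Y$ and $Z$ depend. The other two sources come from any theory. For each value of $A$ the remaining circuit is a line with $X$ in the middle, so (T1) and (T2) give
$$I(A:X)=0,\qquad I(Y:Z|A)=0. \tag{5}$$
These are the relations that are combined with non-Shannon inequalities in [5].

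A physical model must satisfy more than (5). It must also assign consistent probabilities when $Y$ and $Z$ are given different values of $A$. We show that this requirement has no linear entropic consequences.

**Proposition 6.** *The cone $\mathcal K(C_3^{\rm CGG})$ is the closed conic hull of the vectors $\mathbf H(p_{XYZ})$, where $p_{AXYZ}$ ranges over all distributions obeying (5). It is attained with two sources from the theory* T.

The proof is in Appendix C. Unlike Proposition 4, this description cannot be reduced to a finite list of inequalities.

**Proposition 7.** *No convex cone between $\mathcal K(C_3^{\rm C})$ and $\mathcal K(C_3^{\rm CGG})$ is polyhedral.*

*Proof.* Put $t=I(X:Y:Z)$ and $d=I(X:Z|Y)+I(Y:Z|X)$. As in [5], Proposition 1 applied to $(Y,Z,X,A)$, together with (5), gives
$$s\,t\le I(X:Y|Z)+\tfrac{s(s+1)}2\,d\qquad(s=1,2,\dots). \tag{6}$$
Thus $d=0$ implies $t\le0$ throughout the larger cone, on which $d\ge0$. A finitely generated subcone therefore satisfies $t\le cd$ for some constant $c$.

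Now let $C$ be a uniform bit, and let the bits $A$ and $B$ each equal 1 with probability $\varepsilon$. Take $X=B\vee C$, $Y=A\vee C$ and $Z=A\wedge B$. Up to relabelling, this is a biased version of an example in [5]. Since $Z=1$ forces $X=Y=1$,
$$I(X:Z)\ge\varepsilon^2\log\tfrac2{1+\varepsilon},\qquad I(X:Z|Y)=I(Y:Z|X)=\psi\big(\tfrac{1+\varepsilon}2\big)-\psi\big(\tfrac{1+\varepsilon^2}2\big).$$
Here $\psi(b)=b\,h_2(\varepsilon^2/b)$ and $h_2$ is the binary entropy. For $b\ge\frac12$ we have $\psi'(b)=-\log(1-\varepsilon^2/b)=O(\varepsilon^2)$. Hence $d=O(\varepsilon^3)$ while $t\ge\varepsilon^2-O(\varepsilon^3)$, so no such $c$ exists. ∎

This covers both classical-quantum hybrids of [5], as well as the classical case conjectured there. Note also that (6) with $s=1$ is symmetric in the parties, so it holds whenever any one source is classical. Its violation by Example 1 is thus an entropic certificate of full network nonlocality in the sense of [19].

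## 5 Conclusions

We have found all linear entropic constraints that the triangle, or any longer ring, imposes independently of the physical theory. Apart from observed independences and Shannon inequalities, there is one monogamy relation per party. Any further inequality for quantum sources must rest on more than causality and local tomography. In the triangle, one classical source restores infinitely many constraints, and all of them follow from (5).

The theory T was built for this purpose, and we do not claim that it contains every mathematically consistent measurement. Our results do not determine the cones of quantum theory or box world, and they leave the following question.

**Open Problem 8.** Are the inclusions $\mathcal K(C_3^{\rm C})\subseteq\mathcal K(C_3^{\rm CCG})\subseteq\mathcal K(C_3^{\rm CGG})$ strict, where CCG denotes two classical sources?

In denser networks, non-Shannon inequalities can be used without any classical source. Suppose four parties share six bipartite sources, and replace the source between $X_3$ and $X_4$ by two independent copies. This makes $X_3$ and $X_4$ independent and preserves the marginals on $X_1X_2X_3$ and $X_1X_2X_4$. So in that network Proposition 1 holds, in every theory, with the term $I(X_3:X_4)$ deleted.

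## Appendix A: Proof of Lemma 3

In the classical model of $P$, let the source between parties $i$ and $i+1$ emit $\lambda_i\in\Lambda_i$ with probability $\mu_i(\lambda_i)>0$. Let party $i$ respond according to $p_i(x_i|\lambda_{i-1},\lambda_i)$.

Apply the same arbitrarily weak noise to $P$ and $P'$: each party independently replaces its outcome by a uniform one with a small probability. This preserves the hypotheses. It therefore suffices to realise $P'$ exactly when all $p_i\ge\eta$ for some $\eta>0$.

**Splitting the difference.** The function $P'-P$ vanishes when summed over any one argument, so it is fixed by the projection onto zero-sum functions in each argument. It is therefore a sum of $R$ products of zero-sum functions, all bounded in modulus by some $F$. Repeat each product $M$ times and scale each factor by $M^{-1/n}$. This gives
$$P'-P=\sum_{r\in J}\prod_{i=1}^n g_{ir}(x_i),\qquad\sum_xg_{ir}(x)=0,$$
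with $|J|=RM$ and $|g_{ir}|\le\gamma:=FM^{-1/n}$. Choose $M$ so large that
$$\gamma\le\eta,\qquad |J|\gamma^{2n}=RF^{2n}/M\le\eta^{2n}. \tag{7}$$

**Generators.** Give the two outputs of source $i$ two new types. Each has the space $\mathbb R^{\Lambda_i}\oplus\mathbb R^J$, identified with its dual through the standard basis, and the unit effect $u_i=(\mathbf 1,0)$. Define the state of source $i$ and the effects of party $i$ by
$$\omega_i=\sum_{\lambda}\mu_i(\lambda)\,e_\lambda\otimes e_\lambda+\sum_{r\in J}e_r\otimes e_r,$$
$$E_{i,x}=\sum_{\lambda,\lambda'}p_i(x|\lambda,\lambda')\,e_\lambda\otimes e_{\lambda'}+\sum_{r\in J}g_{ir}(x)\,e_r\otimes e_r .$$
Then $\omega_i$ is normalised and $\sum_xE_{i,x}=u_{i-1}\otimes u_i$.

As single-system states and effects take all $(\mu_i,0)+f$ and all $u_i+f$ respectively, where $\|f\|_1\le\frac12\min_\lambda\mu_i(\lambda)$. Condition (a) of Lemma 2 holds.

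**Positivity.** A connected full contraction is a chain or a loop. The bipartite generators are block diagonal, so its value is the sum of a $\Lambda$-part and a $J$-part.

Consider a chain containing $\ell\ge0$ effects $E_{i,x}$. The $\Lambda$-block at each end is entrywise at least $\mu_i/2$ for a state, or $\mathbf 1/2$ for an effect. As all $p_i\ge\eta$, the $\Lambda$-part is at least $\eta^\ell/4$. In the $J$-part a single index runs through the whole chain, so its modulus is at most $\gamma^\ell\|f\|_1\|f'\|_1\le\eta^\ell/4$.

In a loop, the types force the number of effects to be $kn$ for some $k\ge1$. For $k=1$ the value is $P+(P'-P)=P'\ge0$. For $k\ge2$ the $\Lambda$-part is at least $\eta^{kn}$, while by (7) the $J$-part has modulus at most $|J|\gamma^{kn}\le\eta^{kn}$.

Thus (b) holds, and the case $k=1$ shows that the ring produces $P'$. ∎

## Appendix B: Achievability in Proposition 5

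The stated cone is rational and polyhedral, so it suffices to treat its integer points $h$.

**The case $t\le0$.** For $S$ an arc or $S=\Omega$, let $r_S$ be the entropy vector of uniform bits of even parity on $S$, with the other parties constant. It is classical: each source inside $S$ sends a uniform bit and each party adds its inputs. Let $e_i$ be the vector of a private bit at party $i$. By (2) and (3),
$$h=\sum_Lw_Lr_L-t\,r_\Omega+\sum_i(m_i+t)e_i .$$
The coefficients are non-negative, so Lemma 3 with $P'=P$ applies to each term.

**The case $t>0$.** We construct a classical distribution $P$ and a distribution $P'$ with the same proper marginals but fewer linear constraints.

Let $\mathbb F$ be a finite field of size $q\ge\sum_Lw_L$, and let $W=\bigoplus_L\mathbb F^{w_L}$. Let $\pi_i:W\to W$ project onto the summands with $L\ni i$. Choose a subspace $U\subseteq W$ of dimension $t$ in which no non-zero vector vanishes on $t$ coordinates. The evaluations of polynomials of degree less than $t$ at distinct field elements form such a subspace.

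For $i\ne j$, the projection $\pi_i\pi_j$ retains at least $t$ coordinates by (4), so it is injective on $U$. It follows that
$$\ker\pi_j\cap(\ker\pi_i+U)=\ker\pi_j\cap\ker\pi_i . \tag{8}$$
Indeed, applying $\pi_i\pi_j$ to a vector on the left shows that its summand in $U$ is zero. We also have
$$\bigcap_i(\ker\pi_i+U)=U. \tag{9}$$
To see this, subtract an element of $U$ from a vector in the intersection to move it into $\ker\pi_1$. By (8) it then lies in every $\ker\pi_i$, so it is zero.

Put $d_i=h(i)=\operatorname{rank}\pi_i+m_i$. Let $\phi_i:W\to\mathbb F^{d_i}$ list the coordinates retained by $\pi_i$, followed by $m_i\ge0$ zeros. Let $\phi_i':W\to\mathbb F^{d_i}$ be any linear map with kernel $\ker\pi_i+U$.

**The two distributions.** The outcome $X_i$ is an $N\times d_i$ matrix over $\mathbb F$. To sample $P$, choose independent uniform $g_i\in\mathrm{GL}_{d_i}(\mathbb F)$, and then choose the outcomes uniformly subject to
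$$\sum_iX_i\,g_i\phi_i(y)=0\qquad\text{for all }y\in W. \tag{10}$$
The $g_i$ are not part of the outcomes. Define $P'$ in the same way using $\phi_i'$.

The distribution $P$ is classical. When every $g_i$ is the identity, $X_i$ consists of $m_i$ free columns and one block for each arc containing $i$. Equation (10) says that the blocks of each arc sum to zero. To achieve this, each source inside the arc sends a uniform block, which one neighbour adds and the other subtracts. Multiplying $X_i$ on the right by $g_i^{-1}$ is then a local operation.

**Their marginals agree.** For a subspace $D$ of a coordinate space, the projection of $D^\perp$ onto a set of coordinates is the annihilator of the vectors of $D$ supported on that set. Apply this to each row in (10). For fixed $(g_i)$, the marginal of $P$ without party $j$ is uniform subject to
$$\sum_{i\ne j}X_i\,g_i\phi_i(y)=0\qquad\text{for all }y\in\ker\pi_j .$$
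For $P'$ the same holds with $\phi_i'$ and $y\in\ker\pi_j+U$. Every $\phi'_i$ vanishes on $U$, so we may again restrict to $y\in\ker\pi_j$.

By (8), the restrictions of $\phi_i$ and $\phi_i'$ to $\ker\pi_j$ have the same kernel. Hence $\phi_i'=k_i\phi_i$ on $\ker\pi_j$, for some invertible $k_i$ depending on $j$. The matrices $g_ik_i$ are again independent and uniform, so the two marginals coincide.

**Entropies.** Conditioning on $(g_i)$ changes any entropy by at most $\sum_id_i^2\log q$, which does not depend on $N$. Given $(g_i)$, the entropy under $P$ of $S\neq\Omega$ is $h(S)\,N\log q$, by the block description and (2). Under $P'$, (9) shows that (10) imposes $\sum_Lw_L-t$ independent conditions on each row. By (3), the total entropy given $(g_i)$ is therefore $h(\Omega)\,N\log q$.

Since the proper marginals agree, $\mathbf H(P')/(N\log q)\to h$ as $N\to\infty$. Lemma 3 gives $h\in\mathcal K(C_n^{\rm T})$. ∎

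## Appendix C: Proof of Proposition 6

The necessity of (5) was shown in Section 4. For the converse we first supply the generators.

**Lemma 9.** *Let $Q(x,y,z|a,a')\ge0$. Suppose that $\sum_yQ$ does not depend on $a$, that $\sum_zQ$ does not depend on $a'$, and that $\sum_xQ=p(y|a)p(z|a')$ for two conditional distributions. Then $\sum_ap(a)Q(x,y,z|a,a)$ is achievable with a classical source $A\sim p$ and two sources from* T.

*Proof.* Let $\mathcal F$ be the space of real functions $f$ on $\{(y,a):p(y|a)>0\}$ for which $\sum_yf(y,a)$ does not depend on $a$. Let $\mathrm{ev}_{y,a}\in\mathcal F^*$ be the evaluations.

Source $C$ sends $Y$ a system with space $\mathcal F$ and unit effect $\sum_y\mathrm{ev}_{y,a}$. Its generating states are the non-negative functions, and its generating effects are the evaluations. The source sends $X$ a system with space $\mathcal F^*$ and unit effect $p(\cdot|\cdot)\in\mathcal F$, with the roles of these states and effects exchanged. The shared state is the identity tensor in $\mathcal F\otimes\mathcal F^*$, which is normalised. Define $\mathcal F'$ and source $B$ likewise from $p(z|a')$.

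Condition (a) holds because $p(\cdot|\cdot)$ is strictly positive, and the other unit effect is a positive combination of all the evaluations. By hypothesis $E_x=Q(x,\cdot,\cdot|\cdot,\cdot)$ lies in $\mathcal F\otimes\mathcal F'$, and these effects sum to the unit effect of the two systems at $X$. Add them as generators. Every connected full contraction is a value of a non-negative function $f$ or of $Q$, so (b) holds. On receiving $a$, party $Y$ measures $\{\mathrm{ev}_{y,a}\}_y$, and $Z$ acts similarly. ∎

Now let $p$ obey (5). We use two random codebooks, in a variant of the soft covering argument [20, 21]. The outcomes $Y$ and $Z$ will refer to the same codebook when their inputs agree, and to different codebooks otherwise.

Put $\xi=H(X)$, $\alpha=I(X:Y|A)$ and $\beta=I(X:Z|A)$. By (5), $\beta\le I(XY:Z|A)=I(X:Z|YA)$, so
$$\alpha+\beta\le I(X:YZ|A)\le\xi. \tag{11}$$
Fix $0<\varepsilon<1$. From now on $p$ denotes $N$ independent copies, and $a,x$ range over strings of positive probability.

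**Step 1: removing atypical outcomes.** Consider the conditions

1. $p(x)\ge2^{-N(\xi+\varepsilon)}$,
2. $p(y|a,x)\le2^{N(\alpha+\varepsilon)}p(y|a)$,
3. $p(z|a,x)\le2^{N(\beta+\varepsilon)}p(z|a)$.

Let $D$ be the event that one of them fails. By the law of large numbers, $p(D)\to0$.

Call $(a,x,y)$ *good* if conditions 1 and 2 hold and $p(D|a,y)\le\varepsilon$. Call $(a,x,z)$ *good* if conditions 1 and 3 hold and $p(D|a,z)\le\varepsilon$. Call $a$ *regular* if, given $a$, both triples are good with probability at least $1-\varepsilon$. By Markov's inequality, with probability tending to one $a$ is regular and both triples are good.

Define a channel $r(y,z|a,x)$ as follows. Draw $(y,z)$ from $p(\cdot|a,x)$. Keep $y$ if $a$ is regular and $(a,x,y)$ is good, and otherwise replace it by an independent sample from $p(y|a)$. Treat $z$ in the same way. Then $p(a)p(x)r(y,z|a,x)$ is within total variation distance $o(1)$ of $p$. We claim that
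$$\sum_xp(x)r(y,z|a,x)\le(1+5\varepsilon)\,p(y|a)p(z|a). \tag{12}$$

This is immediate if $a$ is not regular. For regular $a$, we bound the contributions in units of $p(y|a)p(z|a)$. Keeping both outcomes contributes at most 1, by (5). Replacing both contributes at most $\varepsilon$.

Keeping only $y$ requires $p(D|a,y)\le\varepsilon$. It also requires that either $D$ occurs or the originally drawn $Z$ has $p(D|a,Z)>\varepsilon$. Given $a$, the latter event has probability at most $\varepsilon$ and is independent of $Y$. This case therefore contributes at most $2\varepsilon$, as does keeping only $z$. This proves (12).

The construction also gives
$$\begin{gathered}r(y|a,x)\le2^{N(\alpha+\varepsilon)+1}p(y|a),\qquad r(z|a,x)\le2^{N(\beta+\varepsilon)+1}p(z|a),\\ r(y,z|a,x)\le6\cdot2^{N(\xi+\varepsilon)}p(y|a)p(z|a).\end{gathered} \tag{13}$$
The last bound follows from (12) if $x$ satisfies condition 1. Otherwise both outcomes are replaced, and it is immediate.

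**Step 2: the codebooks.** Let $M=\lceil2^{N(\xi+3\varepsilon)}\rceil$. Draw strings $c_k(j)$ independently from $p(x)$, for $k\in\{0,1\}$ and $1\le j\le M$. Set
$$R(j,y,z|a,a')=\frac1{2M}\sum_{k=0}^1\begin{cases}r(y,z|a,c_k(j)),&a=a',\\ r(y|a,c_k(j))\;r(z|a',c_{1-k}(j)),&a\ne a'.\end{cases}$$
Then $\sum_yR$ does not depend on $a$, and $\sum_zR$ does not depend on $a'$.

If $p(y|a)p(z|a')=0$ then $R=0$. Otherwise the $M$ random variables
$$\frac{M\,R(j,y,z|a,a')}{p(y|a)p(z|a')}\qquad(1\le j\le M)$$
are independent and non-negative. They are at most $6\cdot2^{N(\xi+2\varepsilon)}$ by (11) and (13), and their means are at most $(1+5\varepsilon)^2$ by (12). By the multiplicative Chernoff bound, their average exceeds $\kappa=(1+\varepsilon)(1+5\varepsilon)^2$ with probability at most $\exp(-\varepsilon^22^{N\varepsilon}/18)$. The same bound applies to the probability that a given $x$ satisfying condition 1 has frequency below $(1-\varepsilon)p(x)$ among the $2M$ strings.

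There are only $2^{O(N)}$ such events. For large $N$ we can therefore fix codebooks for which none occurs. Add an outcome $\perp$ and define
$$Q(j,y,z|a,a')=\frac1\kappa R(j,y,z|a,a'),$$
$$Q(\perp,y,z|a,a')=p(y|a)p(z|a')-\frac1\kappa\sum_jR(j,y,z|a,a').$$
This $Q$ is non-negative and satisfies the hypotheses of Lemma 9. Let $P_N$ be the resulting achievable distribution.

**Step 3: entropies.** Take $A\sim p$, a uniform index $J$ and a uniform bit $K$, all independent. Put $\hat X=c_K(J)$ and draw $(Y,Z)$ from $r(\cdot|A,\hat X)$. In total variation, the law of $(J,Y,Z)$ is within $1-1/\kappa=O(\varepsilon)$ of $P_N$. By the choice of codebooks, the law of $(\hat X,Y,Z)$ is within $\varepsilon+o(1)$ of $p(x,y,z)$.

Distributions at distance $\tau$ on $d$ points have entropies differing by at most $\tau\log d+1$, and all our alphabets have size $2^{O(N)}$. Both comparisons therefore change entropies by $O(\varepsilon N)+o(N)$.

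Finally, $\hat X$ is a function of $(J,K)$, and $(Y,Z)$ depends on $(J,K)$ only through $\hat X$. For $S\subseteq\{Y,Z\}$ this gives
$$H(JKS)=H(\hat XS)+\log(2M)-H(\hat X)=H(\hat XS)+O(\varepsilon N)+o(N).$$
Removing $K$ changes the left side by at most one. Hence $\mathbf H(P_N)/N$ is within $O(\varepsilon)+o(1)$ of the single-copy vector $\mathbf H(p_{XYZ})$, with a constant depending only on the original alphabets. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
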